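# A depth-independent approximation guarantee for multi-level supply chains with one wholesaler and many retailers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a supply chain in which a serial or assembly network of any depth feeds a wholesaler, who serves many retailers. Demand vectors are bounded, integer and i.i.d. over time, goods are divisible, shortages are backlogged, and costs are linear with nonnegative echelon holding rates. We construct a policy whose long-run average cost is at most $33+64\gamma$ times the optimum over all adaptive policies, where $\gamma$ is the wholesaler's holding rate divided by the smallest backlog rate. For $\gamma\le1$ the ratio is at most 97, regardless of the number of levels, the lead times and the differences between retailers. The running time is polynomial in the input length, the lead times and the demand bound. For distribution trees with $m$ levels of depots and a common lead time on each level, we obtain the ratio $O((1+\gamma)m^2)$.

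**Keywords** multistage stochastic programming, approximation algorithms, supply chain management, early order commitment

**MSC(2020):** 90B05, 90C15, 68W25

## 1 Introduction

The control of a supply chain under random demand is a dynamic program whose state records every stock and every shipment in transit. Large instances can be solved only when they have special structure. Clark and Scarf [3] solved serial systems, and Rosling [11] reduced assembly systems to serial ones. These methods fail when one facility serves several retailers. The usual remedy is to pretend that stock can be rebalanced freely among the retailers [6], but the error can be large [5]. Worst-case guarantees were proved by Levi et al. [9] for serial systems and by DeValve and Myles [4] for base-stock policies on fulfilment networks. Closest to our subject, Hu [8] obtained the ratio $5/2$ for echelon $(s,S)$ policies in one-warehouse multi-retailer systems. That work concerns two levels, and it includes batching, which we do not treat.

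Wang, Xie and Xiong [13] considered a multi-level chain with $n$ retailers, each of which commits its orders a fixed number of periods early. They wrote the choice of these periods as a 0-1 program with $m$ nested layers and solved it in $O(n^{(m^2+m)/2})$ time by ranking the retailers. This gives the best member of one family of policies. We address the underlying question: can one efficiently find a policy for such a chain that is within a constant factor of *every* policy?

Let $d(t)=(d_1(t),\ldots,d_n(t))$, $t\ge1$, be i.i.d. nonnegative integer vectors with $\sum_i d_i(t)\le M$. Their distribution is given by independent marginals or, with arbitrary correlations, by a list of scenarios. All data are rational. Put $d(t)=0$ for $t\le0$, and write

$$\lambda_i=\mathrm E\,d_i(1),\qquad \lambda=\sum_i\lambda_i,\qquad D_i(t)=\sum_{u\le t}d_i(u),\qquad D(t)=\sum_iD_i(t).$$

Let $\mathcal F_t$ be generated by the demands up to period $t$ and an independent random seed. All decisions are assumed integrable. Our core problem is

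$$\text{Min}\quad \limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathrm E\Big[\sum_{j=1}^m e_jI_j(t)+\sum_{i=1}^n p_iB_i(t)\Big],\tag{1}$$

$$\begin{aligned}
\text{s.t.}\quad& I_j(t)=Y_j(t)-D(t)+\sum_iB_i(t)\ge0,\quad B_i(t)\ge0, &&t\ge0,\\
&B_i(t)\le B_i(t-1)+d_i(t),\quad Y_j(t)\ge Y_j(t-1),&&t\ge1,\\
&B_i(t)\text{ is }\mathcal F_t\text{-measurable},\quad Y_j(t)\text{ is }\mathcal F_{t-\Lambda_j}\text{-measurable},
\end{aligned}$$

where $e_j\ge0$, $p_1\ge\cdots\ge p_n>0$, and $1\le\Lambda_1\le\cdots\le\Lambda_m$ are integers. Here $B_i$ is the backlog of retailer $i$, and $Y_j$ is the cumulative supply of stage $j$, which must be fixed $\Lambda_j$ periods ahead. Put $h=\sum_je_j$ and $\gamma=h/p_n$.

When the $p_i$ are equal, only the total backlog matters and Problem (1) is a serial system. Treating all retailers alike therefore gives the ratio $p_1/p_n$, which is unbounded. We prove the ratio $32(1+2\gamma)$, and deduce the ratio $33+64\gamma$ for the supply chain. To our knowledge, no guarantee independent of both the depth and $p_1/p_n$ was known. The condition $\gamma\le1$ says that a unit of backlog costs at least as much as a unit of stock at the wholesaler.

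A separate comparison of each level with the optimum would count the optimal backlog cost $m$ times. Our main step, Theorem 2.1, divides that cost among the levels by taking maxima and minima of nested solutions.

Section 2 gives the algorithms for Problem (1). Section 3 applies them to supply chains, and Section 4 treats networks that branch on every level.

## 2 Algorithms

We write $\vee$ and $\wedge$ for componentwise maximum and minimum, $\mathbf 1$ for the all-ones vector, $x^+=x\vee0$ and $x^-=(-x)^+$. Put

$$\pi_i=p_i+h,\qquad S(w,t)=D(t)-D(w)-\lambda(t-w),\qquad \Delta(\ell)=\mathrm E\,S(0,\ell)^-.$$

Since $S(0,\ell)$ is a centered random walk, $\Delta$ is nondecreasing and subadditive. If $\Delta(1)=0$, then $Y_j(t)=\lambda t$ and $B=0$ have cost zero. We therefore assume $\Delta(1)>0$. Let $G_j$ be the least power of two with $G_j\ge\Lambda_j$.

A *plan* on an interval of periods is an adapted process $C(t)\in\mathbb R^n$ such that

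$$C_1(t)\ge\cdots\ge C_n(t)\ge0,\qquad C_k(t)\le C_k(t-1)+\sum_{i\ge k}d_i(t).\tag{2}$$

The second condition is not imposed in the first period. With $C_{n+1}=0$, the cost in one period is the linear function

$$f(C)=\sum_{i=1}^n\pi_i(C_i-C_{i+1}).$$

The tail sums $C_k=\sum_{i\ge k}B_i$ of a feasible backlog process form a plan.

**Lemma 2.1.** (a) *Maxima, minima and convex combinations of plans are plans. So are $a\mathbf 1$ and $C+a\mathbf 1$, for a plan $C$ and a constant $a$, whenever they are nonnegative. Moreover,*

$$f(C\vee C')+f(C\wedge C')=f(C)+f(C'),\qquad 0\le f((C-a\mathbf 1)^+)\le f(C)\quad(a\ge0).$$

(b) *Let $C$ be a plan with $C(0)=0$. Define $C'(0)=0$ and*

$$C'_k(t)=\min\Big\{C_1(t),\ C'_k(t-1)+\sum_{i\ge k}d_i(t)\Big\},\qquad B_i=C'_i-C'_{i+1}.$$

*Then $0\le B_i(t)\le B_i(t-1)+d_i(t)$, $\sum_iB_i=C_1$ and $\sum_i\pi_iB_i\le f(C)$.*

*Proof.* Part (a) follows from (2), the linearity of $f$, and the fact that $x\mapsto(x-a)^+$ is nondecreasing and 1-Lipschitz.

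For (b), induction gives $C'\ge C$ and $C'_1=C_1$. The coefficient of $C_k$ in $f$ is $\pi_k-\pi_{k-1}\le0$ for $k\ge2$, so $f(C')\le f(C)$. The bounds on $B_i(t)$ hold because $x\mapsto\min\{C_1(t),x\}$ is nondecreasing and 1-Lipschitz. □

Part (a) is the lattice structure of discrete convex analysis [10], which Zipkin [16] used for lost-sales models. Part (b) serves the retailers in order of rank.

For a horizon $T$, weights $\omega_\ell\ge0$ and a stock $s\ge0$, define the *window problem*

$$\Phi(s)=\min\Big\{\sum_{\ell=1}^T\omega_\ell\,\mathrm Ef(C(\ell)):\ C\text{ a plan},\ C(0)=0,\ C_1(\ell)\ge S(0,\ell)-s\ \ (1\le\ell\le T)\Big\}.\tag{3}$$

It describes the rationing of an initial stock $s$ and a constant inflow $\lambda$. The function $\Phi$ is convex and nonincreasing, and it vanishes for $s\ge TM$. We write $\Phi_g$ for the case $T=2g$, $\omega_\ell=1/(2g)$.

The next lemma adapts the convexity argument of Xin and Goldberg [14]. It holds for any filtration in which the future demands are i.i.d. and independent of the past.

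**Lemma 2.2.** *Let $C$ be a plan on $[w,w+T]$, $w\ge0$, with $\mathrm EC_1(w)\le b$. Suppose that*

$$C_1(w+\ell)\ge S(w,w+\ell)-\xi_\ell,\qquad 1\le\ell\le T,$$

*where $\xi_\ell$ is known in period $w$, $\mathrm E\xi_\ell\le a$ and $a+b\ge0$. Then $\sum_\ell\omega_\ell\,\mathrm Ef(C(w+\ell))\ge\Phi(a+b)$.*

*Proof.* Let $\bar C(\ell)=\mathrm E[C(w+\ell)\mid d(w+1),\ldots,d(w+T)]$. By independence, $\bar C(\ell)$ depends only on the first $\ell$ of these demands. Conditional expectation preserves (2), so $\bar C$ is a plan with the same expected costs as $C$. Also $\bar C(0)\le b\mathbf 1$ and $\bar C_1(\ell)\ge S(w,w+\ell)-a$. Thus $(\bar C-b\mathbf 1)^+$ is feasible in (3) with stock $a+b$. By Lemma 2.1, it costs no more than $\bar C$. □

**Theorem 2.1.** *Let a feasible solution of Problem* (1) *have finite cost $v$, and let $\varepsilon>0$. There are numbers $r_j,\beta_i\ge0$ with*

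$$\sum_je_jr_j+\sum_ip_i\beta_i\le v+\varepsilon\tag{4}$$

*such that the following hold, where $\beta=\sum_i\beta_i$ and $\rho_j=4(r_j+\beta)$.*

(a) *$\Delta(G_j)\le\rho_j/2$ for every $j$.*

(b) *For any indices $j_1\le\cdots\le j_K$ and numbers $0\le a_1\le\cdots\le a_{K+1}$, with $g_q=G_{j_q}$,*

$$\sum_{q=1}^K\big[\Phi_{g_q}(a_q+\rho_{j_q})-\Phi_{g_q}(a_{q+1})\big]\le4\sum_i\pi_i\beta_i.\tag{5}$$

*Proof.* Put $T=2G_m$ and

$$r_j=\frac1N\sum_{t=0}^{N+T}\mathrm EI_j(t),\qquad \beta_i=\frac1N\sum_{t=0}^{N+T}\mathrm EB_i(t).$$

Choose $N$ so large that (4) holds. Let $u$ be independent of everything else and uniform on $\{0,\ldots,N-1\}$. Then $\mathrm EI_j(u+t)\le r_j$ and $\mathrm EB_i(u+t)\le\beta_i$ for $0\le t\le T$. Write $Z_j=Y_j-D=I_j-\sum_iB_i$.

Part (a). A centered variable $X$ satisfies $\mathrm E|c-X|\ge\mathrm EX^-$ for every constant $c$. Indeed, $|c-X|\ge X^-$ if $c\ge0$, and $|c-X|\ge X^+$ if $c\le0$. The variable $Z_j(u+\Lambda_j)+S(u,u+\Lambda_j)$ is known in period $u$. Conditioning on the history up to that period gives

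$$\Delta(\Lambda_j)\le\mathrm E|Z_j(u+\Lambda_j)|\le r_j+\beta.$$

Since $G_j\le2\Lambda_j$, we obtain $\Delta(G_j)\le2\Delta(\Lambda_j)\le\rho_j/2$.

Part (b). We first lengthen the lead times. Take four independent copies of the solution, each started at its own random period $u$. On a new time axis $t=0,\ldots,T$, advance one copy by one step in each period, in cyclic order. The demand of that step is the demand of the new period. The new filtration records the histories of all four copies, so the new demands are i.i.d. and independent of the past. From now on, $S$ refers to these demands.

Let $C^*$ be the sum of the four current vectors of tail sums, and let $Z_j^*$ be the sum of the four current values of $Z_j$. Then $C^*$ is a plan, and in every period

$$C_1^*\ge-Z_j^*,\qquad \mathrm E(Z_j^*)^+\le4r_j,\qquad \mathrm EC_1^*\le4\beta,\qquad \mathrm Ef(C^*)\le4\sum_i\pi_i\beta_i.$$

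If $0\le t-w\le4\Lambda_j$, each copy advances at most $\Lambda_j$ steps between $w$ and $t$. Hence $\xi=Z_j^*(t)+S(w,t)$ is known in period $w$, and it equals the conditional expectation of $Z_j^*(t)$ at that time. By Jensen's inequality,

$$C_1^*(t)\ge S(w,t)-\xi^+,\qquad \mathrm E\xi^+\le4r_j.\tag{6}$$

Next we divide the cost of $C^*$. For each $q$, cut $(0,T]$ into blocks of length $2g_q$. On each block, let $C^q$ follow an optimal plan for $\Phi_{g_q}(a_{q+1})$. Define

$$A^q=C^q+a_{q+1}\mathbf 1,\qquad P^1=C^*\vee a_1\mathbf 1,\qquad P^{q+1}=P^q\vee A^q,\qquad F^q=(P^q\wedge A^q)-a_q\mathbf 1.$$

Both $P^q$ and $A^q$ are at least $a_q\mathbf 1$. Let $\bar f$ denote the expected cost averaged over $t=1,\ldots,T$, and put $v_q=\bar f(P^q-a_q\mathbf 1)\ge0$. Lemma 2.1 gives

$$v_1\le4\sum_i\pi_i\beta_i,\qquad v_q-v_{q+1}=\bar f(F^q)-\Phi_{g_q}(a_{q+1}).\tag{7}$$

Fix a block $(w,w+2g_q]$. For every $l\le q$, the process $C^l$ starts afresh at $w$, because $g_l$ divides $g_q$. Replace the values $C^l(w)$ by zero. This leaves $F^q$ unchanged on the block, and makes it a plan on $[w,w+2g_q]$ with $F^q(w)\le C^*(w)$.

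On the block we have $A_1^q(t)\ge S(w,t)$ and $P_1^q\ge C_1^*$. Since $2g_q\le4\Lambda_{j_q}$, we may use (6) with $j=j_q$ to get

$$F_1^q(t)\ge S(w,t)-(\xi^++a_q).$$

Apply Lemma 2.2 with $a=a_q+4r_{j_q}$ and $b=4\beta$, and average over the blocks. This gives $\bar f(F^q)\ge\Phi_{g_q}(a_q+\rho_{j_q})$. Summing (7) over $q$ proves (5). □

Theorem 2.1 bounds every solution in terms of window problems, which we now solve exactly. Critical levels for rationing go back to Topkis [12], and separable value functions were studied by Bao et al. [2]. We prove the version that we need. Put $\pi_0=\pi_{n+1}=0$, and let a prime denote the right derivative.

**Sub-Algorithm 2.1.**

**Input:** A horizon $T$ and weights $\omega_1,\ldots,\omega_T$.

**Step 1:** Let $V_{T,k}=0$ for $k=1,\ldots,n+1$.

**Step 2:** For $\ell=T,\ldots,1$, compute the following, with $R_0=R_{n+1}=0$:

$$\begin{aligned}
&W_k(z)=V_{\ell,k}(z)+\omega_\ell(\pi_k-\pi_{k-1})z,&&1\le k\le n+1,\\
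&H_k=W_1+\cdots+W_k,\qquad R_k(z)=\int_0^{z^+}(H_k'(y))^+\,dy,&&1\le k\le n,\\
&\kappa_{\ell,k}=\inf\{z\ge0:H_k'(z)\ge0\}\in[0,\infty],&&1\le k\le n,\\
&\tilde W_k=W_k-R_k+R_{k-1},\qquad V_{\ell-1,k}(z)=\mathrm E\,\tilde W_k\Big(z+\lambda-\sum_{i<k}d_i(1)\Big),&&1\le k\le n+1.
\end{aligned}$$

**Step 3:** Output $\Phi(s)=\sum_kV_{0,k}(s)$ and the following rule. Start from $x_1=\cdots=x_{n+1}=s$. In period $\ell$, compute

$$u_k=x_k+\lambda-\sum_{i<k}d_i(\ell),\qquad y=\min\Big\{u_1,\ \min_{1\le k\le n}\max\{u_{k+1},\kappa_{\ell,k}\}\Big\}.$$

Then set $x_k=\min\{y,u_k\}$ and $C_k(\ell)=x_k-x_{n+1}$.

**Lemma 2.3.** *Sub-Algorithm* 2.1 *solves* (3) *for all $s\ge0$, in time polynomial in the input length, $T$ and $M$. Its rule satisfies the constraints of* (3) *for every nonnegative demand sequence.*

*Proof.* Use the state $x_k=s-S(0,\ell)+C_k(\ell)$. The constraints of one period become

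$$x_1\ge\cdots\ge x_{n+1}=u_{n+1},\qquad x\le u,\qquad x_1\ge0,$$

where $u_1\ge\cdots\ge u_{n+1}$ and $u_1\ge0$. The rule satisfies them. The cost of the period is $\omega_\ell\sum_k(\pi_k-\pi_{k-1})x_k$.

We show by backward induction that the optimal cost after period $\ell$ is $\sum_kV_{\ell,k}(x_k)$, that each $V_{\ell,k}$ is convex, and that $V_{\ell,k}$ is nonincreasing for $2\le k\le n$. For $k=1$, only the half-line $[0,\infty)$ is considered. The functions $W_k$ inherit the last two properties.

Given $x_1=y\in[u_{n+1}^+,u_1]$, it is therefore optimal to take $x_k=\min\{y,u_k\}$. Put $\psi(y)=\sum_kW_k(\min\{y,u_k\})$. On $[u_{k+1},u_k)$ its right derivative is $H_k'(y)$. Since $H_1'\ge\cdots\ge H_n'$,

$$\psi'(y)=\max\{H_k'(y):u_{k+1}\le y\},\qquad u_{n+1}^+\le y<u_1.$$

This is nondecreasing in $y$. Hence the choice in Step 3 is optimal, and the minimum equals

$$\psi(u_1)-\int_{u_{n+1}^+}^{u_1}(\psi')^+=\sum_{k=1}^{n+1}W_k(u_k)-\sum_{k=1}^n[R_k(u_k)-R_k(u_{k+1})]=\sum_{k=1}^{n+1}\tilde W_k(u_k).$$

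On the negative half-line, $\tilde W_k'=W_k'$. On $[0,\infty)$,

$$\tilde W_1'=W_1'\wedge0,\qquad \tilde W_k'=\big(W_k'+(H_{k-1}')^+\big)\wedge0\quad(2\le k\le n),\qquad \tilde W_{n+1}'=W_{n+1}'+(H_n')^+.$$

These functions are nondecreasing, and $\tilde W_k'\ge W_k'$ for $k\ge2$. Thus the $\tilde W_k$ have the required convexity and monotonicity. Taking expectations completes the induction.

All the derivatives are step functions, with jumps among the $O(T^2M)$ points $a-b\lambda$, where $0\le b\le T$ and $0\le a\le bM$ are integers. Each expectation has at most $M+1$ terms, whose probabilities are computable from the input. Each of the $T$ stages adds only polynomially many bits to the numbers involved. This proves the time bound. □

We now combine windows of different lengths. Let $\mathcal A$ consist of $\Delta(1),4\Delta(1),16\Delta(1),\ldots$, up to the first term that is at least $2G_mM$. A *staircase* is a sequence $(g_q,a_q)_{q=1}^K$ in which $g_1<\cdots<g_K=G_m$ are powers of two and $a_1<\cdots<a_K$ lie in $\mathcal A$. Let $q(j)$ be the first $q$ with $g_q\ge G_j$. The value of the staircase is

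$$U=2\sum_je_ja_{q(j)}+2\sum_{q=1}^K\big[\Phi_{g_q}(2a_q)-\Phi_{g_q}(2a_{q+1}+\Delta(g_{q+1}))\big],\tag{8}$$

where the subtracted term is zero for $q=K$.

**Algorithm 2.1.**

**Step 1:** Compute $\Phi_g$ and its rule for $g=1,2,4,\ldots,G_m$ by Sub-Algorithm 2.1.

**Step 2:** Find a staircase of minimum value $U$.

**Step 3:** For each $j$, with $q=q(j)$, set

$$Y_j(t)=2a_q+\frac1{g_q}\sum_{\ell=g_q}^{2g_q-1}\big[D(t-\ell)+\lambda\ell\big].\tag{9}$$

**Step 4:** For each $q$ and each integer $w$, let $C^{q,w}$ follow the rule for $\Phi_{g_q}(2a_q)$ on $(w,w+2g_q]$, and let it be zero elsewhere. Set

$$C^{(\theta)}=\bigvee_{q=1}^K\ \bigvee_{w\equiv\theta\ (\mathrm{mod}\ g_q)}C^{q,w},\qquad C=\frac1{g_K}\sum_{\theta=0}^{g_K-1}C^{(\theta)}.$$

Obtain $B$ from $C$ by Lemma 2.1(b), and output $(Y,B)$.

**Lemma 2.4.** *The output of Algorithm* 2.1 *is feasible, has $B(0)=0$, and costs at most $U$.*

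*Proof.* By Lemma 2.1, $C$ is a plan, and $C(0)=0$ because there is no demand before period 1. The process $Y_j$ is nondecreasing, and $Y_j(t)$ is known in period $t-g_{q(j)}\le t-\Lambda_j$.

Let $q=q(j)$. For each $\theta$, exactly one $\ell\in[g_q,2g_q-1]$ satisfies $t-\ell\equiv\theta\pmod{g_q}$. For this $\ell$ we have $C_1^{(\theta)}(t)\ge S(t-\ell,t)-2a_q$. Averaging over $\theta$ gives $C_1(t)\ge D(t)-Y_j(t)$, which proves feasibility.

For large $t$ we have $\mathrm E[Y_j(t)-D(t)]=2a_{q(j)}$. Since $\pi_i=p_i+h$, the expected cost of period $t$ is at most $2\sum_je_ja_{q(j)}+\mathrm Ef(C(t))$. It remains to bound the average cost of each $C^{(\theta)}$ by the second term of (8).

Fix $\theta$, and consider only the windows used in $C^{(\theta)}$. Let $J^q$ be the maximum of the $C^{l,w}$ with $l\ge q$, and let $J^{K+1}=0$. Put

$$F^{q,w}=C^{q,w}\wedge\big(J^{q+1}\vee C^{q,w-g_q}\big).$$

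Each period lies in two consecutive windows of index $q$. Joining their plans to $J^{q+1}$ in chronological order and applying Lemma 2.1 twice, we obtain, in every period,

$$f(J^q)=f(J^{q+1})+\sum_w\big[f(C^{q,w})-f(F^{q,w})\big].\tag{10}$$

Let $q<K$ and $w\ge g_K$. Let $w'$ be the last starting point of index $q+1$ with $w'\le w$. Its window contains $(w,w+2g_q]$, so on this interval

$$F_1^{q,w}(t)\ge\min\{S(w,t)-2a_q,\ S(w',t)-2a_{q+1}\}\ge S(w,t)-\big(2a_{q+1}+S(w',w)^-\big).$$

Moreover, $F^{q,w}$ is a plan that vanishes at $w$, and $w-w'\le g_{q+1}$. By Lemma 2.2, its total expected cost is at least $2g_q\Phi_{g_q}(2a_{q+1}+\Delta(g_{q+1}))$. For $q=K$ we use the lower bound zero.

The total expected cost of $C^{q,w}$ is $2g_q\Phi_{g_q}(2a_q)$, and one such window starts every $g_q$ periods. The finitely many early windows do not affect long-run averages. Averaging (10) over time and summing over $q$ completes the proof. □

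**Theorem 2.2.** *Algorithm* 2.1 *finds a solution of Problem* (1) *whose cost is at most $32(1+2\gamma)$ times the optimum. Steps* 1 *and* 2 *take time polynomial in the input length, $\Lambda_m$ and $M$. Each period then requires $O(m+n\Lambda_m\log(2\Lambda_m))$ arithmetic operations.*

*Proof.* Take any feasible solution of finite cost $v$, and the numbers given by Theorem 2.1. Let $\hat a_j$ be the least element of $\mathcal A$ that is at least $\rho_j$, or the largest element if there is none. Since $\rho_j\ge2\Delta(1)$, we have $\hat a_j\le4\rho_j$. We also have

$$\Delta(G_j)\le\hat a_j/2,\qquad \Phi_{G_j}(2\hat a_j)\le\Phi_{G_j}(\hat a_j+\rho_j).\tag{11}$$

If $\hat a_j\ge\rho_j$, this follows from Theorem 2.1(a) and monotonicity. Otherwise $\hat a_j\ge2G_mM$, and it follows from $\Delta(G_j)\le G_mM$ and $\Phi_{G_j}(2\hat a_j)=0$.

Start with $g_0=0$. Among the indices with $G_j>g_{q-1}$, let $j_q$ be the largest one that minimizes $\hat a_j$. Set $g_q=G_{j_q}$ and $a_q=\hat a_{j_q}$, and stop when $g_q=G_m$. This produces a staircase with $a_{q(j)}\le\hat a_j$ for all $j$. The first term of (8) is therefore at most

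$$8\sum_je_j\rho_j=32\Big(\sum_je_jr_j+h\beta\Big).$$

For $q<K$ we have $2a_q\le a_{q+1}/2$, and (11) gives $2a_{q+1}+\Delta(g_{q+1})\le\frac52a_{q+1}$. The interval $[2a_q,\frac52a_{q+1}]$ is at most four times as long as $[2a_q,a_{q+1}]$. Since $\Phi_{g_q}$ is convex and nonincreasing, the $q$th bracket in (8) is at most

$$4\big[\Phi_{g_q}(2a_q)-\Phi_{g_q}(a_{q+1})\big]\le4\big[\Phi_{g_q}(a_q+\rho_{j_q})-\Phi_{g_q}(a_{q+1})\big].$$

The same holds for $q=K$ if we take $a_{K+1}=\max\mathcal A$. By (5), the second term of (8) is at most $32\sum_i\pi_i\beta_i$. Since $h\beta\le\gamma\sum_ip_i\beta_i$,

$$U\le32\Big(\sum_je_jr_j+\sum_ip_i\beta_i+2h\beta\Big)\le32(1+2\gamma)(v+\varepsilon).$$

Step 2 finds a staircase at least as good, so Lemma 2.4 gives the ratio.

The value (8) is a sum of terms that depend on consecutive pairs $(g,a)$. Step 2 is thus a shortest path problem in an acyclic graph with $O(|\mathcal A|\log(2\Lambda_m))$ vertices, and $|\mathcal A|$ is polynomial in the input length. In each period there are at most $4G_m$ active windows, each updated in $O(n)$ operations. Forming $C$ takes $O(nKG_m)$ operations, with $K\le1+\log_2G_m$. Together with Lemma 2.3, this proves the time bounds. □

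## 3 An application

Early order commitment was analyzed for two levels by Zhao et al. [15] and for several levels in [13]. Those papers add up separate newsvendor costs for the facilities. Here we use the Clark–Scarf model, in which a facility can ship only what it has, so an upstream shortage delays everything below it.

Facilities $1,\ldots,m$ form a tree directed towards facility 1, the wholesaler. An order of facility $j$ takes an equal quantity from the stock of each direct supplier of $j$, and arrives after $l_j\ge1$ periods. A facility without suppliers buys from an unlimited outside source. The chain of [13] is the case of a path.

A shipment from the wholesaler reaches retailer $i$ after $L_i\ge0$ periods. Orders and shipments are nonnegative real numbers, chosen after the period's demand is observed. The convention of deciding before demand is covered by adding one to each $L_i$. The system starts empty, and unmet demand is backlogged.

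At the end of each period, facility $j$ pays $h_j$ per unit of stock. Retailer $i$ pays $\eta_i$ per unit of stock and $p_i>0$ per unit of backlog. Stock in transit is not charged. We assume nonnegative echelon rates:

$$e_j:=h_j-\sum_{j'\text{ supplies }j}h_{j'}\ge0,\qquad \eta_i\ge h_1.\tag{12}$$

Then $\sum_je_j=h_1$. Let $\Lambda_j$ be the sum of the lead times of the facilities on the path from $j$ to 1, both ends included. We number the facilities by increasing $\Lambda_j$.

Let $\mathrm{OPT}$ be the infimum of the long-run average cost over all policies, including randomized and history-dependent ones. Let $v^*$ be the optimum of the corresponding Problem (1). Finally, let

$$\nu=\sum_i\min_y\mathrm E\big[\eta_i(y-D_i(L_i))^++p_i(y-D_i(L_i))^-\big],$$

and let $y_i\ge0$ attain the $i$th minimum. Separating these newsvendor problems from the rest of the system is a standard device (see, e.g., [7]).

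**Proposition 3.1.** *We have $\max\{v^*,\nu\}\le\mathrm{OPT}$. Every feasible solution of Problem* (1) *with $B(0)=0$ and cost $v$ yields a policy of cost at most $v+\nu$.*

*Proof.* Given a policy, let $O_j(t)$ be the total ordered by $j$ up to period $t-\Lambda_j$. Let $Q_i(t)$ be the total shipped to retailer $i$ up to period $t$, and put $Q=\sum_iQ_i$. If $j$ supplies $j'$, its stock in period $t-\Lambda_{j'}$ is $O_j(t)-O_{j'}(t)$. The wholesaler's stock in period $t$ is $O_1(t)-Q(t)$. The costs of these stocks add up to $\sum_je_j(O_j(t)-Q(t))$. The net stock of retailer $i$ in period $t+L_i$ is $Q_i(t)-D_i(t+L_i)$. We assign all these costs to period $t$, since fixed time shifts of nonnegative costs do not change the long-run average.

Conditioning on $\mathcal F_t$ shows that the retailers cost at least $\nu$. Put $z_i=Q_i-D_i-\lambda_iL_i$. By Jensen's inequality, retailer $i$ also costs at least $\mathrm E[h_1z_i^++p_iz_i^-]$. Now

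$$B_i=z_i^-,\qquad Y_j=O_j-\sum_i\lambda_iL_i$$

is feasible in Problem (1), with $I_j=O_j-Q+\sum_iz_i^+$. Its cost is at most that of the policy. Hence $v^*\le\mathrm{OPT}$.

Conversely, given $(Y,B)$, set all $O_j(t)$ and $Q_i(t)$ to zero for $t\le\Lambda_m$. For later $t$, set

$$Q_i=y_i+D_i-B_i,\qquad O_j=\sum_iy_i+\min\{Y_{j'}:j'=j\text{ or }j'\text{ is upstream of }j\}.\tag{13}$$

These processes are nonnegative, nondecreasing and known when they are needed. All facility stocks are nonnegative, and $O_j-Q\le I_j$. Lowering the position of retailer $i$ from $y_i$ by $B_i$ raises its cost by at most $p_iB_i$. The total cost is thus at most $v+\nu$. □

**Theorem 3.1.** *In the supply chain above, assume* (12) *and put $\gamma=h_1/\min_ip_i$. Algorithm* 2.1 *and* (13) *give a deterministic policy of cost at most*

$$(33+64\gamma)\,\mathrm{OPT}.$$

*In particular, the ratio is at most $97$ if $p_i\ge h_1$ for all $i$. The policy is computed in time polynomial in the input length, the lead times and $M$.*

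*Proof.* By Theorem 2.2 and Proposition 3.1, the cost is at most $32(1+2\gamma)v^*+\nu\le(33+64\gamma)\,\mathrm{OPT}$. The levels $y_i$ are quantiles of distributions that can be computed by convolution. □

This policy uses early order commitment. By (9) and (13), facility $j$ can announce each order $g_{q(j)}-\Lambda_j$ periods before placing it. In a serial chain, facilities with the same $q(j)$ pass goods straight through to the lowest of them. Orders depend only on moving averages of total demand, and the identities of the waiting retailers enter only in the wholesaler's allocation.

The next example shows why fixed commitment periods with first-come-first-served allocation do not suffice.

**Example 3.1.** Take $m=1$, $l_1=2$, two retailers with $L_i=0$, and all holding rates equal to 1. Retailer 1 has demand 1 with probability $\varepsilon$ and 0 otherwise, and $p_1=\varepsilon^{-2}$. Retailer 2 has constant demand 1, and $p_2=1$.

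Let the wholesaler follow a base-stock policy with cumulative receipts $\sigma+t+D_1(t-2)$, where $\sigma\ge0$. Retailer 2 requests one unit per period. Retailer 1 keeps a base stock $s\ge0$ and commits its replenishments $x\in\{0,1,2\}$ periods early. Suppose that requests are filled in order of their due dates.

After two periods without demand at retailer 1, the stock is at least $\sigma+s$. After two consecutive demands, its backlog is at least $1-\sigma-s$. The cost is therefore at least

$$(1-\varepsilon)^2(\sigma+s)+(1-\sigma-s)^+\ge(1-\varepsilon)^2.$$

If instead $\sigma=s=x=0$ and retailer 1 is always served first, it never waits, because at least one unit arrives in each period. The cost is then $2\varepsilon$.

## 4 Extension

We now allow branching on every level. Consider a distribution tree with the retailers on level 0 and depots on levels $1,\ldots,m$. The root, on level $m$, buys from outside, and every other node is supplied by one depot on the next level up. All depots on level $j$ have the same inbound lead time $l_j\ge1$, and we put $\Lambda_j=l_1+\cdots+l_j$. The retailers' lead times are arbitrary.

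The holding rates are nonnegative and nondecreasing from the root to the retailers. Let $h_v$ be the rate of depot $v$, and let $\bar h_i$ be the rate of the depot serving retailer $i$. In this section, $\pi_i=p_i+\bar h_i$ and $\gamma=\max_i\bar h_i/p_i$. We write $i\in v$ when retailer $i$ lies below $v$. The rest of the model is unchanged.

Let $T_j$ be the largest number of the form $2^k\Lambda_1$ that is at most $\Lambda_j$. For a phase $\theta\in\{0,\ldots,T_m-1\}$, define

$$\Gamma_j=\theta+T_j\mathbb Z,\qquad \tau_j(t)=\max\{w\in\Gamma_j:w\le t-\Lambda_j\},\qquad \tau_0(t)=t.$$

The sets $\Gamma_j$ are nested, so $\tau_0\ge\tau_1\ge\cdots\ge\tau_m$. Put

$$\mathcal K_j(t)=\Big(\{t\}\cup\bigcup_{k\le j}\big(\Gamma_k\cap[\tau_k(t),t]\big)\Big)\setminus\{\tau_j(t)\}.$$

For $1\le\ell\le T_j$, let $\omega_\ell^j$ be the number of elements of $\mathcal K_j(t)$ congruent to $\theta+\ell$ modulo $T_j$, averaged over $\theta$. It does not depend on $t$, and

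$$\sum_\ell\omega_\ell^j\le\sum_{k\le j}(1+\Lambda_k/T_k)\le\mu_j:=3j-1.\tag{14}$$

**Algorithm 4.1.**

**Step 1:** For each depot $v$ on level $j$, rank its retailers by $\pi_i$. Solve their window problem with horizon $T_j$ and weights $\omega^j$, and call its value $\Phi^v$. Choose $s_v\ge0$ to minimize $\mu_jh_vs+\Phi^v(s)$, and put $\sigma_v=\mu_js_v$.

**Step 2:** For each $\theta$, run the rule of depot $v$ with stock $s_v$ on every block $(w,w+T_j]$, $w\in\Gamma_j$. For $i\in v$, let $b_i^j(u)$ be the backlog of $i$ in period $u$ in the run containing $u$, and let $\alpha_i^j(u)$ be the amount that this run serves to $i$ in period $u$. Put $\alpha_i^{m+1}=d_i$.

**Step 3:** For $\mathbf w\in\Gamma_1\times\cdots\times\Gamma_m$, let $k(\mathbf w,u)$ be the least $k$ with $w_k<u$, or $m+1$ if there is none. For $0\le j\le m$, compute

$$X_i^j(t)=\min\Big\{\sum_{u\le\tau_j(t)}\alpha_i^{k(\mathbf w,u)}(u):\ w_k\ge\tau_k(t)\text{ for all }k\Big\}.$$

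**Step 4:** Let $Q_i(t)$ be the average over $\theta$ of $y_i+X_i^0(t)$. For a depot $v$ on level $j$, let $O_v(t)$ be the average over $\theta$ of

$$\sum_{i\in v}\big[y_i+X_i^j(t)+\lambda_i(t-\tau_j(t))\big]+\sum_{v'\text{ a depot at or below }v}\sigma_{v'}.$$

Replace these quantities by zero for $t\le\Lambda_m$. Ship a total of $Q_i(t)$ to retailer $i$ by period $t$, and let $v$ order a total of $O_v(t)$ by period $t-\Lambda_j$.

**Theorem 4.1.** *For the distribution trees described above, Algorithm* 4.1 *gives a feasible policy of cost at most*

$$\Big(1+(1+\gamma)\frac{3m^2+m}{2}\Big)\mathrm{OPT}.$$

*Its preprocessing and its work per period are polynomial in the input length, the lead times and $M$.*

*Proof.* We first check feasibility. The rule of Sub-Algorithm 2.1 has the form in Lemma 2.1(b), so all $\alpha_i^j(u)$ are nonnegative. As $t$ grows, the sum in Step 3 gains terms and the set of allowed $\mathbf w$ shrinks. Hence $X_i^j$ is nondecreasing. Also $X_i^j(t)$ is known in period $\tau_j(t)$, and the average of $t-\tau_j(t)$ is constant. Orders and shipments are therefore nonnegative and known in time.

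The sum defining $X_i^j$ does not depend on $w_1,\ldots,w_j$. Taking $w_j=\tau_j$ gives

$$X_i^{j-1}\le X_i^j+\sum_{\tau_j<u\le\tau_{j-1}}\alpha_i^j(u).\tag{15}$$

The interval $(\tau_j,\tau_{j-1}]$ starts at a point of $\Gamma_j$. It meets at most two blocks if $j=1$ and at most three otherwise, hence at most $\mu_j$. Each run serves at most its initial stock plus its inflow so far. By (15), it follows that

$$\sigma_v+\sum_{i\in v}\big[X_i^j-X_i^{j-1}+\lambda_i(\tau_{j-1}-\tau_j)\big]\ge0.\tag{16}$$

The average of the left side over $\theta$ is the stock of $v$ in period $t-\Lambda_{j-1}$, where $\Lambda_0=0$. Thus the policy is feasible.

Next we bound its cost. For $w\in\Gamma_j$ and $u'\ge w$,

$$\sum_{w<u\le u'}\big(d_i(u)-\alpha_i^j(u)\big)=\sum_{c\in(\Gamma_j\cup\{u'\})\cap(w,u']}b_i^j(c)\ge0.\tag{17}$$

Put $\delta_i^j=D_i(\tau_j)-X_i^j$. By (15) and (17), $\delta_i^0\ge\cdots\ge\delta_i^m=0$. For any allowed $\mathbf w$ and $j\le m$, the periods $u\le t$ with $k(\mathbf w,u)=j$ form the interval $(w_j,\min\{t,w_1,\ldots,w_{j-1}\}]$. Applying (17) to each nonempty interval gives

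$$\delta_i^0(t)\le\sum_{j=1}^m\sum_{c\in\mathcal K_j(t)}b_i^j(c).\tag{18}$$

Let $t$ be large, and let $\mathrm E$ include the average over $\theta$. By (16), the expected stock of $v$ is $\sigma_v+\sum_{i\in v}\mathrm E(\delta_i^{j-1}-\delta_i^j)$. Since $h_v\le\bar h_i$ for $i\in v$, the depots cost at most $\sum_vh_v\sigma_v+\sum_i\bar h_i\mathrm E\delta_i^0$. The retailers cost at most $\nu+\sum_ip_i\mathrm E\delta_i^0$. By (18) and the definition of the weights, the total is at most

$$\nu+\sum_v\big[h_v\sigma_v+\Phi^v(s_v)\big].\tag{19}$$

Now take any policy of finite cost $c$. As in Proposition 3.1, we have $\nu\le c$. Define $O_v$, $Q_i$, $z_i$ and $B_i=z_i^-$ for this policy, and put

$$I_v=O_v-\sum_{i\in v}Q_i+\sum_{i\in v}z_i^+\ge0.$$

Define the time averages $r_v,\beta_i$ and the random period $u$ as in Theorem 2.1, with $T=T_m$. Because holding rates do not decrease downstream, each level $j$ satisfies

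$$\sum_{v\text{ on level }j}h_vr_v+\sum_ip_i\beta_i\le c+o(1)\qquad(N\to\infty).$$

Fix $v$ on level $j$, and form the tail sums $C$ and the walk $S$ from its retailers. For $\ell\le T_j\le\Lambda_j$, the variable

$$\xi_\ell=I_v(u+\ell)-C_1(u+\ell)+S(u,u+\ell)$$

is known in period $u$, and $C_1(u+\ell)\ge S(u,u+\ell)-\xi_\ell$. Moreover,

$$\mathrm E\xi_\ell+\mathrm EC_1(u)\le r_v+\frac1N\sum_{t=0}^{T_j-1}\mathrm EC_1(t)=r_v+o(1).$$

Lemma 2.2 and (14) give $\Phi^v(r_v+o(1))\le\mu_j\sum_{i\in v}\pi_i\beta_i$. By the choice of $s_v$, level $j$ contributes at most $\mu_j(1+\gamma)c$ to (19). Since $\sum_j\mu_j=(3m^2+m)/2$, the ratio follows.

Steps 1 and 2 are polynomial by Lemma 2.3. The sum in Step 3 splits into terms that depend on consecutive values of $\min\{t,w_1,\ldots,w_k\}$. These values lie in a set of size $O(m)$, so Step 3 is a shortest path problem of polynomial size. □

For shallow serial chains, Theorem 4.1 is stronger than Theorem 3.1. It gives $8+7\gamma$ for the supplier–wholesaler–retailer chain considered in [13]. We have not optimized the constants. Our results leave open whether the dependence on $\gamma$ can be removed, and whether general distribution trees admit a ratio independent of their depth.
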